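# Feedback excitation of a two-level atom by two counter-propagating photons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the second of two counter-propagating photons can help to excite a two-level atom. The system is lossless, the atom starts in its ground state, and its decay rates into the two channels are $\kappa_1,\kappa_2>0$, with $\kappa_1+\kappa_2=1$. Without feedback, the supremum of the excitation probability at a prescribed time is the single-photon value $\max\{\kappa_1,\kappa_2\}$, even for entangled photons. For independent photons and a time chosen from the measurement record, it is $1-\kappa_1\kappa_2$. We prove that it becomes $1$ if the record also shapes the pulses during their emission, assuming ideal detectors and no feedback delay. For equal couplings, one explicit feedback law achieves this both for homodyne detection plus photodetection and for two homodyne detections. For arbitrary couplings and any beam splitter, a Borsuk–Ulam argument shows that two homodyne detectors with adaptive phases suffice.

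## 1 Introduction

A single photon with a rising exponential pulse shape fully excites a two-level atom that decays into one channel [1, 2]. If the atom decays into two channels, at rates normalized by $\kappa_1+\kappa_2=1$, a photon in channel $j$ excites it with probability at most $\kappa_j$. It is natural to send a second photon from the other side. Wang, Minář and Scarani [3] showed that, for equal couplings and identical pulses, the probability still cannot exceed $1/2$.

Dong, Zhang and Amini [4] derived the quantum filters for this system, modelling each photon source by an ancilla with a time-dependent coupling. They treated two measurement schemes: homodyne detection plus photodetection, and two homodyne detections. In their simulations, some quantum trajectories rise well above the ensemble average. This suggests a question: *can the filter be used to steer the two sources so that almost every trajectory reaches the excited state?*

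We answer this question in the ideal model, which has no loss, unit detection efficiency and no feedback delay. No coherent drive is applied to the atom or to the ancillas, so no energy is supplied beyond the two photons. The suprema of the excitation probability are as follows.

| Pulses | Time of excitation | Supremum | For $\kappa_1=\kappa_2$ |
|---|---|---|---|
| fixed, possibly entangled | prescribed | $\max\{\kappa_1,\kappa_2\}$ | $1/2$ |
| fixed, independent | chosen from the record | $1-\kappa_1\kappa_2$ | $3/4$ |
| shaped by feedback | chosen from the record | $1$ | $1$ |

The first two rows are Theorem 1. The last row is the main result. Theorem 2 proves it for equal couplings in both measurement schemes, with an explicit law and fixed local oscillators. Theorem 3 proves it for all couplings with two homodyne detectors whose phases are adaptive; that proof is an existence proof.

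The closest related work concerns remote entanglement. With photodetectors, one click can herald a Bell state of the sources [5, 6], after which the remaining photon can be sent from both sides at once. Homodyne detection of conjugate quadratures also entangles decaying qubits, but only partially on average [7, 8]. Martin and Whaley [9] made this deterministic by applying feedback rotations to the qubits, a resource that is excluded here. We show that, without it, homodyne detection prepares a one-excitation Bell state with optimal mean fidelity $2-\sqrt2$ (Proposition 1). Our strategies therefore keep the atom in the loop throughout.

Several ideas are borrowed. Cancelling an output field by interference is the dark-state principle of Cirac, Zoller, Kimble and Mabuchi [10]; we impose it on one component of a conditional state. Adaptive phases were used to make a measured quantity deterministic by Wiseman and Killip [11]. The proof of Theorem 3 treats a stochastic target problem [12] through a game with signs like that of Kohn and Serfaty [13]. It uses an elementary parametrized Borsuk–Ulam argument (cf. [14]) and Krylov's method of shaking the coefficients [15].

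Section 2 presents the model and the filter. Section 3 determines the limits of simpler strategies, Section 4 proves the feedback results, and Section 5 concludes. Technical lemmas are proved in Appendices A–C.

*Notation.* For $j\in\{1,2\}$, let $j'=3-j$. Adjoints and complex conjugates are denoted by $*$. We put $\operatorname{sgn}z=z/|z|$, $\operatorname{sgn}0=1$ and $y_+=\max\{y,0\}$. Unless stated otherwise, $C$ denotes constants depending only on $\kappa_1,\kappa_2$.

## 2 Preliminary

### 2.1 System augmentation

We use the augmented system of [4, Section 3.1], which is based on [16]. Ancilla $j$ has states $\uparrow,\downarrow$ and lowering operator $\sigma_j$. The atom has states $e,g$ and lowering operator $\sigma$. The initial state is $|{\uparrow\uparrow}g\rangle$. Before the beam splitter, the coupling operators are

$$L_j=\lambda_j(t)\sigma_j+\sqrt{\kappa_j}\,\sigma,\qquad j=1,2.$$

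The cascade Hamiltonian $H$ gives

$$K:=iH+\tfrac12\sum_jL_j^*L_j=\tfrac12\sum_j|\lambda_j|^2\sigma_j^*\sigma_j+\tfrac12\sigma^*\sigma+\sum_j\sqrt{\kappa_j}\,\lambda_j\sigma^*\sigma_j .$$

The pulse shape $\xi_j$ is related to $\lambda_j$ by

$$\lambda_j=\xi_j/\sqrt{w_j},\qquad w_j(t)=1-\int_0^t|\xi_j(t')|^2dt' .$$

Output $k$ of the beam splitter has coupling operator $\sum_jS_{kj}L_j$, where

$$S=\begin{bmatrix}\sqrt{1-r^2}&r\\-r&\sqrt{1-r^2}\end{bmatrix},\qquad 0\le r\le1 .$$

### 2.2 Quantum filtering with feedback

We use the linear form of the filter [17, 18]. Suppose output $k$ is measured by a homodyne detector with phase $\theta_k$ and record $Y_k$. Under a reference probability $\mathbb Q$, the records are independent Brownian motions, and the unnormalized conditional state satisfies

$$d\psi=-K\psi\,dt+\sum_jL_j\psi\,dZ_j,\qquad dZ_j=\sum_kS_{kj}e^{i\theta_k}dY_k. \tag{1}$$

The physical law of the record has density $\|\psi\|^2$ with respect to $\mathbb Q$. The symbol $\mathbb E$ always refers to $\mathbb Q$.

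A *strategy* consists of bounded complex couplings $\lambda_j$ and phases $\theta_k$, all progressively measurable functions of the record, and a bounded stopping time $\tau$. Its excitation probability is

$$J=\mathbb E\|\Pi\psi(\tau)\|^2,\qquad \Pi=\sigma^*\sigma .$$

Equivalently, $J$ is the physical mean of the conditional excitation probability $P_e(\tau)$. If $J\ge1-\varepsilon$, then $P_e(\tau)\ge1-\sqrt\varepsilon$ with physical probability at least $1-\sqrt\varepsilon$.

If output 2 is measured by a photodetector instead, (1) holds until the first click, with the term $k=2$ omitted from $dZ_j$. The probability of no click before $\tau$ is $\mathbb E\|\psi(\tau)\|^2$, and a click replaces $\psi$ by $\sum_jS_{2j}L_j\psi$. We call this the *no-click evolution*. In both schemes, the quadratic variation of $\int\sum_ju_j\,dZ_j$ grows at rate at most $|u_1|^2+|u_2|^2$.

### 2.3 The filter in amplitude form

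**Lemma 1.** *Let $Z_0=\sqrt{\kappa_1}Z_1+\sqrt{\kappa_2}Z_2$. The solution of (1) is*

$$\begin{aligned}\psi={}&\sqrt{w_1w_2}\,|{\uparrow\uparrow}g\rangle+\sqrt{w_1}\,a_2|{\uparrow\downarrow}e\rangle+\sqrt{w_2}\,a_1|{\downarrow\uparrow}e\rangle\\&+\sqrt{w_1}\,x_2|{\uparrow\downarrow}g\rangle+\sqrt{w_2}\,x_1|{\downarrow\uparrow}g\rangle+c\,|{\downarrow\downarrow}e\rangle+v\,|{\downarrow\downarrow}g\rangle ,\end{aligned}$$

*where $w_j(0)=1$, the other variables start at zero, and*

$$\begin{aligned}
dw_j&=-|\xi_j|^2dt,\\
da_j&=-\big(\tfrac12a_j+\sqrt{\kappa_j}\,\xi_j\big)dt,\\
dx_j&=\xi_j\,dZ_j+a_j\,dZ_0,\\
dc&=-\Big(\tfrac12c+\sum_j\sqrt{\kappa_j}\,\xi_jx_{j'}\Big)dt+\sum_j\xi_ja_{j'}\,dZ_j,\\
dv&=\sum_j\ell_j\,dZ_j,\qquad \ell_j:=\xi_jx_{j'}+\sqrt{\kappa_j}\,c .
\end{aligned}\tag{2}$$

*Proof.* Substitute in (1), use $d\sqrt{w_j}=-\frac12|\lambda_j|^2\sqrt{w_j}\,dt$, and compare coefficients. ∎

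The squared norm of the part of $\psi$ in which the atom is not excited is

$$R=w_1w_2+w_1|x_2|^2+w_2|x_1|^2+|v|^2 .$$

For two homodyne detectors, $1-J=\mathbb ER(\tau)$. The next lemma, proved in Appendix A, shows that it suffices to empty both ancillas while keeping $v$ small.

**Lemma 2.** *Let $0<\eta<1$. In either scheme, suppose that at time $\tau$ the solution of (2) satisfies $w_1,w_2\le3\eta$ and $|v|\le\eta$ with $\mathbb Q$-probability at least $1-\gamma$. Then $\mathbb ER(\tau)\le16\eta+C\sqrt\gamma$.*

## 3 Limits of Simpler Strategies

### 3.1 Pulses fixed in advance

Let $b_1,b_2$ be the input fields. A general state with one photon in each channel is

$$\Phi=\iint f(t,t')\,b_1^*(t)b_2^*(t')\,dt\,dt'\,|0\rangle,\qquad\|f\|=1 .$$

**Theorem 1.** *Let the atom start in its ground state, and let the input be fixed in advance.*

*(i) The supremum of the excitation probability over all $f$ and all deterministic times is $\max\{\kappa_1,\kappa_2\}$.*

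*(ii) The supremum over all $f=\xi_1\otimes\xi_2$, all continuous measurements of the outputs and all bounded stopping times is $1-\kappa_1\kappa_2$.*

*Proof.* As in [3], introduce the field $b=\sqrt{\kappa_1}b_1+\sqrt{\kappa_2}b_2$ that couples to the atom, and the free field $d=-\sqrt{\kappa_2}b_1+\sqrt{\kappa_1}b_2$. Decompose $\Phi=\Phi_{bb}+\Phi_{bd}+\Phi_{dd}$ by photon numbers, and let $f^{\mathsf T}(t,t')=f(t',t)$. Then

$$\|\Phi_{bb}\|^2=\|\Phi_{dd}\|^2=\tfrac12\kappa_1\kappa_2\|f+f^{\mathsf T}\|^2 .$$

The component $\Phi_{bd}$ has amplitude $\kappa_1f-\kappa_2f^{\mathsf T}$, with the first argument belonging to $b$. The dynamics and $\Pi$ preserve the number of $d$-photons, and $\Phi_{dd}$ never excites the atom.

(i) Fix a time $T$. Let $\varphi$ be the unit vector proportional to $e^{t/2}1_{[0,T]}$, and let $\Pi_\varphi$ project onto it. One $b$-photon with pulse $\xi$ produces the excited amplitude $-\int_0^Te^{(t-T)/2}\xi\,dt$, whose modulus is at most $|\langle\varphi,\xi\rangle|$. Hence the excitation probability is at most

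$$\tfrac12\kappa_1\kappa_2\|f+f^{\mathsf T}\|^2+\|(\Pi_\varphi\otimes I)(\kappa_1f-\kappa_2f^{\mathsf T})\|^2 .$$

Write $f=\alpha\,\varphi\otimes\varphi+\varphi\otimes f_1+f_2\otimes\varphi+f_3$, with $f_1,f_2\in\varphi^\perp$ and $f_3\in\varphi^\perp\otimes\varphi^\perp$. The last expression is at most

$$\begin{aligned}&\big(2\kappa_1\kappa_2+(\kappa_1-\kappa_2)^2\big)|\alpha|^2+\kappa_1\kappa_2\|f_1+f_2\|^2+\|\kappa_1f_1-\kappa_2f_2\|^2+2\kappa_1\kappa_2\|f_3\|^2\\&\qquad=(\kappa_1^2+\kappa_2^2)|\alpha|^2+\kappa_1\|f_1\|^2+\kappa_2\|f_2\|^2+2\kappa_1\kappa_2\|f_3\|^2 .\end{aligned}$$

Each coefficient is at most $\max\{\kappa_1,\kappa_2\}$. To approach the bound, send $\varphi$ in the stronger channel, delay the other photon beyond $T$, and let $T\to\infty$.

(ii) Here $\|\Phi_{dd}\|^2=\kappa_1\kappa_2(1+|\langle\xi_1,\xi_2\rangle|^2)\ge\kappa_1\kappa_2$. Suppose first that $\tau$ takes finitely many values $t_1<\dots<t_m$. Work in the Heisenberg picture, and let $E_k$ be the projection for the event $\tau=t_k$.

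By the non-demolition property, $\Pi(t_k)$ commutes with $E_l$ for $l\le k$. Thus the operators $E_k\Pi(t_k)$ are mutually orthogonal projections. Their sum is a projection that annihilates $|g\rangle\otimes\Phi_{dd}$, so $J\le1-\kappa_1\kappa_2$. A general $\tau$ is approximated from above, using the right continuity of $P_e(t)$.

For sharpness, take $r=\sqrt{\kappa_2}$, so that output 2 is the field $d$, and count its photons. Send photon 1 with pulse $\varphi$ on $[0,T]$, and photon 2 with the translated pulse on $[T,2T]$. Stop at $T$ if there has been no click, and at $2T$ otherwise. Then $J=(\kappa_1+\kappa_2^2)(1-e^{-T})$, which tends to $1-\kappa_1\kappa_2$. ∎

**Remark 1.** The value $0.91$ in [4, Section 4.1(vii)] agrees with the bound $10/11$ for $\kappa_2/\kappa_1=0.1$. The value $0.71$ in [4, Section 4.2(iv)] can occur only for unequal couplings.

**Remark 2.** Feedback does not help a single photon. If channel 2 is in the vacuum state, the excited amplitude is $a_1$. By the Cauchy–Schwarz inequality, $|a_1|^2\le\kappa_1$ along every record, so $J\le\kappa_1$.

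### 3.2 Entangling the ancillas first

One might first measure the ancillas alone, in order to prepare a state $(|{\uparrow\downarrow}\rangle+e^{i\phi}|{\downarrow\uparrow}\rangle)/\sqrt2$, and only then illuminate the atom. Without the atom, (2) holds with $a_j=c=0$ and $dx_j=\xi_jdZ_j$. If $\phi$ is chosen optimally from the record, the mean fidelity is

$$\mathcal F=\tfrac12\,\mathbb E(A+B)^2,\qquad A=\sqrt{w_1}|x_2|,\quad B=\sqrt{w_2}|x_1|,$$

evaluated at $\tau$.

**Proposition 1.** *For two homodyne detectors and no atom, the supremum of $\mathcal F$ over all beam splitters and strategies is $2-\sqrt2$.*

*Proof.* Let $\mathcal H=|x_1x_2|^2+2A^2+2B^2+2w_1w_2$. We have $dZ_1dZ_2^*=0$ and $dZ_1dZ_2=u\,dt$ with $|u|\le1$. By Itô's formula, the drift of $\mathcal H$ is

$$-|\xi_1x_2|^2-|\xi_2x_1|^2+2\operatorname{Re}(u\,\xi_1\xi_2x_1^*x_2^*)\le0 .$$

Hence $\mathbb E\mathcal H(\tau)\le2$. Moreover,

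$$\mathcal H\ge2A^2+2B^2+2\sqrt2AB\ge\tfrac12(2+\sqrt2)(A+B)^2,$$

so $\mathcal F\le2/(2+\sqrt2)=2-\sqrt2$.

Now take $r=1/\sqrt2$, $\theta=(0,\pi/2)$ and $\xi_1=\xi_2=1$. Then $x_2=x_1^*$ and $u=1$, so $\mathcal H$ is a martingale. Stop when $|x_1|^2=\sqrt2\,w_1$ or $w_1=\eta$. In the first case both pointwise inequalities are equalities. In the second, $\mathcal H=O(\eta^2)$. Let $\eta\to0$. ∎

## 4 Feedback Excitation with Multiple Measurements

The idea is to choose $\xi_j=-\sqrt{\kappa_j}\,c/x_{j'}$. Then $\ell_1=\ell_2=0$, so $v$ stays zero and the last excitation is never lost. At the same time, the drift of $c$ changes from $-c/2$ to $+c/2$. If $w_1$ and $w_2$ reach zero together, the state at that moment is $|{\downarrow\downarrow}e\rangle$.

This law is singular at the initial state, and it may return to its singularities later. Section 4.1 regularizes it. The remaining task is to make the two ancillas empty simultaneously. This is done by symmetry in Section 4.2 and by the choice of phases in Section 4.3.

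### 4.1 The feedback law

Fix $0<\delta\le1\le\Lambda$, $T\ge1$ and $0<\eta<1/4$. For a real bias $s$, put

$$s_1=\delta+s/\kappa_1,\qquad s_2=\delta-s/\kappa_2,$$

so that $\kappa_1s_1+\kappa_2s_2=\delta$. Define

$$\xi_j=-\operatorname{sgn}(c)\operatorname{sgn}(x_{j'})^*\min\Big\{\Lambda,\ \frac{\sqrt{\kappa_j}\,(|c|+s_j)_+}{|x_{j'}|}\Big\}, \tag{3}$$

where the minimum is $\Lambda$ if $x_{j'}=0$.

Collect the variables in $X=(t,w_1,w_2,a_1,a_2,x_1,x_2,c,v)\in\mathbb R^3\times\mathbb C^6$, with initial value $X^{\rm in}$. For two homodyne detectors, (2) has the form

$$dX=b(X,\xi)\,dt+\sum_kU_k(X,\xi)e^{i\theta_k}dY_k . \tag{4}$$

Here $b$ and $U_k$ are affine in $X$, and $U_k$ has zero entries in the three real coordinates. We regard (2) and (4) as defined for all $X$, including negative $w_j$.

Let $h=T/N$. We apply (3) to two kinds of sequence $X_0,\dots,X_N$.

- A *sampled run* is $X_n=X(nh)$, where $X(t)$ solves (2) in either scheme. On $[nh,(n+1)h)$, the control $\xi$ is held at the value $\xi_n$ given by (3) at $X_n$ with $s=0$.

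- A *binary run* satisfies $|X_0-X^{\rm in}|\le h^2$ and
$$X_{n+1}=X_n+h\,b(X_n,\xi_n)+\sqrt h\sum_kU_k(X_n,\xi_n)z_{n,k}\zeta_{n,k}+\mathrm{err}_n,\qquad|\mathrm{err}_n|\le h^2 .$$
The $\zeta_{n,k}$ are independent fair signs, revealed in lexicographic order, and we denote their law by $\mathbb Q$ too. Each unit complex number $z_{n,k}$ depends only on earlier signs, and $X_n$ depends only on the signs of steps before $n$. The control $\xi_n$ is (3) at $X_n$, with an adapted bias of modulus at most $3\delta$.

In both cases, let $\nu$ be the first $n$ at which $w_1+w_2\le4\eta$, with $\nu=N$ if there is none.

**Lemma 3.** *For either kind of run, uniformly in the choice of phases,*

$$\limsup_{h\to0}\mathbb Q(\nu=N)\le\frac C{\delta T},\qquad\limsup_{h\to0}\mathbb E|v_\nu|^2\le C(\delta+\Lambda^{-2}).$$

The proof is in Appendix A.

### 4.2 The case of equal couplings

**Theorem 2.** *Let $\kappa_1=\kappa_2$ and $r=1/\sqrt2$. Use one of the following schemes:*

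*(a) homodyne detection of output 1 with $\theta_1=0$, and photodetection of output 2;*

*(b) two homodyne detections with $\theta_1=0$ and $\theta_2=\pi/2$.*

*Apply the sampled law (3) with $s=0$, and stop at time $\nu h$. If a click occurs earlier in scheme (a), restart the pulses as $\xi_1=-\xi_2=e^{(t-T)/2}$ and stop at $t=T$, with $t$ measured from the click and $w_j$ reset to $1$. Then*

$$\limsup_{h\to0}\,(1-J)\le16\eta+C\Big(\frac1{\delta T}+\frac{\delta+\Lambda^{-2}}{\eta^2}\Big)^{1/2}. \tag{5}$$

*In particular, $\sup J=1$ in both schemes.*

*Proof.* In scheme (b), $dZ_1=(dY_1-i\,dY_2)/\sqrt2$ and $dZ_2=dZ_1^*$. In the no-click evolution of scheme (a), $dZ_1=dZ_2=dY_1/\sqrt2$. In both cases $Z_0$ is real. By induction over the sampling intervals, (2) and (3) preserve

$$w_1=w_2,\qquad a_2=a_1^*,\qquad x_2=x_1^*,\qquad c\in\mathbb R,\qquad\xi_2=\xi_1^* .$$

For small $h$ we therefore have $w_j\ge\eta$ up to time $\nu h$, so the couplings are bounded. On $\{\nu<N\}$ we also have $w_j\le2\eta$ at that time. Lemma 3, Chebyshev's inequality and Lemma 2 bound $\limsup\mathbb ER(\nu h)$ by the right side of (5). This settles (b).

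In scheme (a), $\mathbb ER(\nu h)$ is the probability of failing without a click. All variables are real, so $\lambda_1=\lambda_2$, and Lemma 1 gives

$$(L_2-L_1)\psi=\lambda_1w_1\big(|{\uparrow\downarrow}g\rangle-|{\downarrow\uparrow}g\rangle\big).$$

A click thus leaves exactly this Bell state. The restarted pulses keep $w_j\ge e^{-T}$. They produce an excited amplitude of modulus $\int_0^Te^{t-T}dt=1-e^{-T}$. The extra failure probability is at most $2e^{-T}$, which is absorbed in (5).

Finally, the choice $\delta=\eta^4$, $\Lambda=\eta^{-2}$, $T=\eta^{-6}$ makes the right side of (5) at most $C\eta$. ∎

### 4.3 The case of arbitrary couplings and two homodyne detection measurements

**Theorem 3.** *Let $\kappa_1,\kappa_2>0$, $0\le r\le1$ and $\varepsilon>0$. For two homodyne detectors, there is a strategy with adaptive couplings, adaptive phases and a bounded stopping time such that $J\ge1-\varepsilon$.*

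No symmetry is available now, so the phases must do the balancing. In a binary run, choosing a phase means choosing a pair of antipodal points on a circle. Every continuous real function on a circle takes equal values at some such pair. The next lemma extends this observation to many steps, while avoiding the discontinuities of (3).

Let $E_0,\dots,E_m$ be Euclidean spaces. Let $B_k\subset E_k$ be closed semialgebraic sets of codimension at least two, possibly empty, with $B_m=\emptyset$. Let

$$f_k:(E_k\setminus B_k)\times\mathbb S^1\to E_{k+1}$$

be continuous and semialgebraic. A *$\rho$-path* is a sequence $y_k\in E_k\setminus B_k$, $0\le k\le m$, such that $|y_{k+1}-f_k(y_k,z_k)|\le\rho$ for some $z_k\in\mathbb S^1$.

**Lemma 4.** *Let $G$ be a nonzero linear functional on $E_m$, let $y^\pm\in E_0$, and let $\rho>0$. Suppose that $\pm G(y_m)>0$ for every $\rho$-path starting within distance $\rho$ of $y^\pm$.*

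*Then there are a point $y_0$ within distance $\rho$ of the segment $[y^-,y^+]$, maps $\tilde f_k$ with $|\tilde f_k-f_k|\le\rho$, and rules choosing $z_k\in\mathbb S^1$ from $y_k$, with the following property. For every sequence of signs $\zeta_k$, the recursion $y_{k+1}=\tilde f_k(y_k,\zeta_kz_k)$ avoids the sets $B_k$ and ends with $G(y_m)=0$.*

To return to continuous time we use the bounded Lipschitz cost

$$\Psi(X)=\min\Big\{1,\ \frac{|w_1-2\eta|+|w_2-2\eta|+|v|}{\eta}+(t-T)_+\Big\}.$$

**Lemma 5.** *Suppose that binary runs with $h\to0$ satisfy $\limsup\mathbb E\Psi(X_\nu)\le\gamma$, where $\gamma>0$. Then there are progressively measurable controls $\xi,\theta$ with $|\xi_j|\le\Lambda$, and a stopping time $\tau\le T+2$, such that the solution of (4) from $X^{\rm in}$ satisfies $\mathbb E\Psi(X(\tau))\le2\gamma$.*

These two lemmas are proved in Appendices B and C.

*Proof of Theorem 3.* In Steps 1–3, implied constants may depend on $\delta,\Lambda,T,\eta$.

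**Step 1: the discrete system.** Let $\chi$ equal $0$ on $(-\infty,4\eta-h]$, equal $1$ on $[4\eta,\infty)$, and be linear in between. We apply Lemma 4 with $m=2N$, using two half-steps for each time step.

At even indices the state is $y=(X,s,G)$, with $s,G\in\mathbb R$. The coordinate $G$ records the imbalance $w_1-w_2$ until the ancillas are nearly empty. For even $k<m$, take

$$B_k=\{c=0\}\cup\{x_1=0\}\cup\{x_2=0\}.$$

This set has real codimension two, and (3) is continuous and semialgebraic outside it. The other $B_k$ are empty.

With $\xi$ given by (3), the first half-step maps $(X,s,G)$ and $z$ to

$$\Big(X+hb+\sqrt h\,U_1z,\ \ s,\ \ G+h\chi(w_1+w_2)\big(|\xi_2|^2-|\xi_1|^2\big),\ \ U_2\Big).$$

The second maps $(X',s',G',U)$ and $z$ to $(X'+\sqrt h\,Uz,\ s',\ G')$. The linear functional is the coordinate $G$, and $y^\pm=(X^{\rm in},\mp2\delta,0)$.

**Step 2: the endpoint condition.** Fix $h$ and let $\rho$ be small. Along a $\rho$-path starting near $y^+$, we have $s_1\le-\delta/2$ and $s_2\ge\delta/2$. Hence $\xi_1=0$ as long as $|c|<\delta/2$.

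While $\xi_1=0$, the variables $(a_1,x_1,c)$ obey a homogeneous linear recursion with bounded coefficients, perturbed by $O(\rho)$. They therefore stay $O(\rho)$, with a constant depending on $N$. For small $\rho$, induction gives $\xi_1=0$ at every step.

In the first step $|x_1|\le\rho$, so $|\xi_2|=\Lambda$. The final value of $G$ is thus at least $h\Lambda^2-O(N\rho)>0$. The argument for $y^-$ is the same with the indices exchanged.

Decrease $\rho$ so that $3\rho\le h^2$ and $(2N+1)\rho\le\delta$. Lemma 4 then gives a binary run with $G_N=0$ for every sequence of signs.

**Step 3: simultaneous emptying.** Let $W=w_1+w_2$, and suppose $\nu<N$. Since $\chi(W_n)=1$ for $n<\nu$,

$$G_\nu=w_{1,\nu}-w_{2,\nu}+O(h).$$

At step $n$, $W$ decreases by $h|\xi_n|^2$, up to $O(\rho)$. Also $W_\nu\le4\eta$, and $\chi$ vanishes below $4\eta-h$. Summing up to the last $n$ with $\chi(W_n)>0$ gives

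$$|G_N-G_\nu|\le\sum_{n\ge\nu}\chi(W_n)\,h|\xi_n|^2+O(h)\le h+2h\Lambda^2+O(h).$$

Since $G_N=0$ and $W_\nu=4\eta+O(h)$, both $w_{j,\nu}$ equal $2\eta+O(h)$. Lemma 3 now yields

$$\limsup_{h\to0}\mathbb E\Psi(X_\nu)\le\gamma:=\frac C{\delta T}+\frac C\eta(\delta+\Lambda^{-2})^{1/2}.$$

**Step 4: the physical strategy.** Take the controls and stopping time of Lemma 5. With $\mathbb Q$-probability at least $1-2\gamma$, we have $\Psi(X(\tau))<1$. On this event, $\eta<w_j(\tau)<3\eta$ and $|v(\tau)|<\eta$.

Stop also when $\min_jw_j$ reaches $\eta$. This changes nothing on the event above, because each $w_j$ is nonincreasing. It ensures $|\lambda_j|\le\Lambda/\sqrt\eta$, so we have a strategy. By Lemma 2,

$$1-J\le16\eta+C\sqrt\gamma .$$

Choose first $\eta$, then $\delta$ and $\Lambda$, and finally $T$, to make this less than $\varepsilon$. ∎

**Remark 3.** The theorem includes $r=0$, where the two outputs are measured separately and no beam splitter is used. Combining Theorems 1 and 3 with Remark 2, both the second photon and feedback on the sources are necessary to approach full excitation from independent sources.

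## 5 Conclusion

For pulses fixed in advance and a prescribed time, a second counter-propagating photon does not raise the optimal excitation probability. In the ideal model, feedback on the two sources raises it arbitrarily close to one at a time announced by the filter. Homodyne detection suffices for all couplings, although it cannot first prepare the undriven sources in a one-excitation Bell state with high mean fidelity.

We have not found an explicit phase rule for unequal couplings. We have also not determined the optimum for homodyne feedback at a prescribed time, or for homodyne detection plus photodetection with unequal couplings.

## Appendix A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The quadratic variation of $x_j$ grows at rate at most

$$|\xi_j|^2+2\sqrt{\kappa_j}\operatorname{Re}(\xi_ja_j^*)+|a_j|^2=|\xi_j|^2-\tfrac d{dt}|a_j|^2 .$$

Hence $\mathbb E|x_j(\tau)|^2\le1$, and the event in the lemma contributes at most $9\eta^2+6\eta+\eta^2\le16\eta$ to $\mathbb ER(\tau)$. Since $R\le\|\psi\|^2$, the Cauchy–Schwarz inequality handles the complement once we show $\mathbb E\|\psi(\tau)\|^4\le C$.

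Let $\psi^{(k)}$ be the component with $k$ excitations, and put $I=\sum_j\|L_j\psi^{(2)}\|^2$. From $d\psi^{(2)}=-K\psi^{(2)}dt$ we get $\|\psi^{(2)}\|\le1$ and $\int I\,dt\le1$. Itô's formula gives

$$d\|\psi^{(1)}\|^2\le(I-|\ell|^2)\,dt+dM,\qquad d\langle M\rangle\le4\|\psi^{(1)}\|^2I\,dt,$$

with $M$ a martingale. Let $\bar M=\sup_{t\le\tau}|M|$. Both $\sup_{t\le\tau}\|\psi^{(1)}\|^2$ and $\int_0^\tau|\ell|^2dt$ are at most $1+\bar M$.

Doob's inequality gives $\mathbb E\bar M^2\le16(1+\mathbb E\bar M)$. These moments are finite because the couplings and $\tau$ are bounded, so $\mathbb E\bar M^2\le C$. The Burkholder–Davis–Gundy inequality then gives $\mathbb E|v(\tau)|^4\le C$, which completes the bound. ∎

*Proof of Lemma 3.* All sums and maxima extend up to $\nu$. Terms written $O(\cdot)$ and $o(1)$ refer to $h\to0$ with the other parameters fixed.

**A moment bound.** The equation for $w_j$ gives $\sum_nh|\xi_n|^2\le3$ for small $h$. Up to $O(h)$, the variable $a_j$ is a convolution of $-\sqrt{\kappa_j}\xi_j$ with $e^{-t/2}$, or with $(1-h/2)^n$ in a binary run. These kernels have bounded $L^1$ and $L^2$ norms, using the weight $h$ in the discrete case. By the Cauchy–Schwarz and Young inequalities, the supremum and the $L^2$ norm of $a_j$ are at most $C$.

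Let $M$ be the accumulated noise term in the equation for $c$. Then $M$, and $x_j$ up to $O(h)$, are martingales with predictable quadratic variation at most $C$. Doob's inequality bounds the second moments of their maxima.

Solve the equation for $c$ by variation of constants. Use the Cauchy–Schwarz inequality on the drift, and summation or integration by parts on the noise. This gives

$$\bar c:=\max|c|\le C\big(\max|x_1|+\max|x_2|+\max|M|\big)+o(1).$$

Thus $\mathbb E\bar c^{\,2}\le C$.

**The duration.** Call step $n$ *saturated* if $|\xi_{n,j}|=\Lambda$ for some $j$. There are at most $3/(h\Lambda^2)$ saturated steps. Put $\mu_j=|\xi_jx_{j'}|$, so that $\xi_jx_{j'}=-\operatorname{sgn}(c)\mu_j$. Writing $\mathbb E_n$ for conditional expectation at step $n$, we have

$$\mathbb E_nc_{n+1}=c_n+h'\operatorname{sgn}(c_n)\Big(-\tfrac12|c_n|+\sum_j\sqrt{\kappa_j}\,\mu_j\Big)+O(h^2).$$

Here $h'=h$ in a binary run. In a sampled run the formula is exact with $h'=2(1-e^{-h/2})\in[h/2,h]$, because $x_j$ is a martingale.

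At an unsaturated step,

$$\sum_j\sqrt{\kappa_j}\,\mu_j=\sum_j\kappa_j(|c_n|+s_j)_+\ge|c_n|+\delta .$$

By Jensen's inequality, $\mathbb E_n|c_{n+1}|-|c_n|$ is at least $h\delta/2-O(h^2)$ at such a step. At a saturated step it is at least $-h|c_n|/2-O(h^2)$. Summing,

$$\tfrac12\delta\,\mathbb E(h\nu)\le\mathbb E|c_\nu|+\frac3{2\Lambda^2}(\mathbb E\bar c+\delta)+o(1)\le C .$$

Markov's inequality proves the first assertion.

**The loss.** At a sampling point, $|\ell_j|=\big|\sqrt{\kappa_j}|c|-\mu_j\big|$. This is at most $|s_j|\le C\delta$ at an unsaturated step, and at most $|c|+C\delta$ at any step. Therefore

$$\mathbb E\sum_nh|\ell_n|^2\le C\delta^2\,\mathbb E(h\nu)+C\Lambda^{-2}\le C(\delta+\Lambda^{-2}).$$

In a binary run, the left side equals $\mathbb E|v_\nu|^2+o(1)$. In a sampled run, $\mathbb E|v_\nu|^2\le\mathbb E\int_0^{\nu h}|\ell|^2dt$. Within each sampling interval, $\ell(t)-\ell(nh)$ has $L^2(\mathbb Q)$ norm $O(\sqrt h)$. The second assertion follows in both cases. ∎

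## Appendix B. Proof of Lemma 4

**A signed functional on the circle.** For a continuous function $F:\mathbb S^1\to\mathbb R$, let

$$\operatorname{gap}(F)=\min_z\max\{|F(z)|,|F(-z)|\}.$$

If $\operatorname{gap}(F)>0$, the curve

$$\Gamma(\theta)=F(e^{i\theta})+F(-e^{i\theta})+i\big(F(e^{i\theta})-F(-e^{i\theta})\big),\qquad0\le\theta\le\pi,$$

avoids zero, and $\Gamma(\pi)=\Gamma(0)^*$. Let $\phi$ be a continuous argument of $\Gamma$. Then $\phi(0)+\phi(\pi)\in2\pi\mathbb Z$, and a change of branch alters this sum by a multiple of $4\pi$. Hence

$$\operatorname{sign}(F)=\exp\big(i(\phi(0)+\phi(\pi))/2\big)\in\{\pm1\}$$

is well defined and locally constant in the uniform norm. If $F\ge0$, we can take $\phi\in[-\pi/4,\pi/4]$, and the sign is $+1$. If $F\le0$, we can take $\phi\in[3\pi/4,5\pi/4]$, and the sign is $-1$.

Put $\operatorname{med}(F)=\operatorname{sign}(F)\operatorname{gap}(F)$, with value zero when the gap vanishes. This functional is continuous and has two properties:

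1. $\operatorname{med}(F)=0$ exactly when $F(z)=F(-z)=0$ for some $z$.
2. If $\operatorname{med}(F)$ is positive or negative, then $F$ takes a value of the same sign.

**Backward induction.** We use standard facts about semialgebraic sets [19, Sections 2.8 and 9.3]. Their projections are semialgebraic and have no larger dimension. If all fibres of a projection have dimension at most $d$, the set has dimension at most $d$ plus that of the base. Conversely, outside a lower-dimensional subset of the base, fibres have dimension at most that of the set minus that of the base, and are empty if this number is negative.

We construct bounded continuous functions $q_k$ on $E_k$ whose zero sets $A_k$ are semialgebraic of codimension at least one. We also construct semialgebraic sets $D_k\supset B_k$ of codimension at least two. Start with $q_m=\max\{-1,\min\{1,G\}\}$ and $D_m=\emptyset$.

Given these objects at level $k+1$, put

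$$\tilde f_k(y,z)=f_k(y,z)+p_0+p_1\operatorname{Re}z+p_2\operatorname{Im}z,\qquad p=(p_0,p_1,p_2)\in E_{k+1}^3 .$$

For semialgebraic $A,A'\subset E_{k+1}$, define

$$P(A,A')=\{y\notin B_k:\ \tilde f_k(y,z)\in A\text{ and }\tilde f_k(y,-z)\in A'\text{ for some }z\}.$$

For fixed $(y,z)$, the affine map $p\mapsto(\tilde f_k(y,z),\tilde f_k(y,-z))$ is onto $E_{k+1}^2$. The triples $(y,z,p)$ that satisfy both membership conditions therefore form a set of codimension at least $\operatorname{codim}A+\operatorname{codim}A'$. The same holds for its fibre over a generic $p$. Projecting away $z$ gives

$$\operatorname{codim}P(A,A')\ge\operatorname{codim}A+\operatorname{codim}A'-1 .$$

Choose $p$ generic for the pairs $(A_{k+1},A_{k+1})$ and $(D_{k+1},A_{k+1})$, and so small that $|\tilde f_k-f_k|\le\rho$. Set $q_k=0$ on $B_k$, and elsewhere set

$$q_k(y)=\min\{1,\operatorname{dist}(y,B_k)\}\,\operatorname{med}\big(q_{k+1}(\tilde f_k(y,\cdot))\big),$$

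with $\operatorname{dist}(y,\emptyset)=\infty$. This function is bounded and continuous. By property 1, its zero set is $A_k=B_k\cup P(A_{k+1},A_{k+1})$. Put $D_k=B_k\cup P(D_{k+1},A_{k+1})$. Both sets have the required codimensions.

If $y\in A_k\setminus D_k$, there is a $z$ for which both points $\tilde f_k(y,\pm z)$ lie in $A_{k+1}$. Neither lies in $D_{k+1}$, since otherwise $y\in D_k$. Thus, from any point of $A_0\setminus D_0$, we can remain in $A_k\setminus D_k$ for every sequence of signs, ending in $A_m=\{G=0\}$.

**The initial point.** The set of differences $D_0-[y^-,y^+]$ has codimension at least one. Hence some translate $[y^-,y^+]+p$, with $|p|\le\rho$, misses $D_0$.

Suppose $q_0(y^++p)<0$. By property 2, we can successively choose points $y_{k+1}=\tilde f_k(y_k,z_k)$ with $q_{k+1}(y_{k+1})<0$. They avoid the sets $B_k$, so they form a $\rho$-path with $G(y_m)<0$. This contradicts the hypothesis.

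Thus $q_0(y^++p)\ge0$, and likewise $q_0(y^-+p)\le0$. The intermediate value theorem gives a point $y_0\in A_0\setminus D_0$ on the translated segment. ∎

## Appendix C. Proof of Lemma 5

Fix $0<\alpha<1$, and let $\ell_\Psi$ be the Lipschitz constant of $\Psi$. Following [15], enlarge the control problem by evaluating $b$ and $U_k$ in (4) at $X+u(t)$, where $u$ is an additional control with $|u|\le\alpha$. A policy consists of $(\xi,\theta,u)$, with $|\xi_j|\le\Lambda$, and a bounded stopping time, all functionals of $Y$. Let $V(X)$ be the infimum of $\mathbb E\Psi$ at the stopping time, starting from $X$. Then $0\le V\le\Psi$.

**A smooth subsolution.** The cost of a fixed policy is continuous in the initial point. By the Lindelöf property, $V$ is the infimum of the costs of countably many policies.

Apply constant controls for a time $t$, and then switch to the best of the first $n$ policies. Letting $n\to\infty$ shows that $V$ at the initial point is at most the mean of $V$ at time $t$.

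Now let $X(t)$ solve the original equation (4) from $X$, with constant $\xi,\theta$. For constant $u$, the process $X(t)-u$ solves the enlarged equation. Hence

$$V(X-u)\le\mathbb EV(X(t)-u).$$

Integrate against a smooth probability density supported in $|u|\le\alpha$. The resulting mollification $V_\alpha$ has bounded derivatives of every order and satisfies $V_\alpha(X)\le\mathbb EV_\alpha(X(t))$. Letting $t\to0$, we obtain

$$\mathcal L^{\xi,\theta}V_\alpha\ge0,\qquad V_\alpha\le\Psi+\ell_\Psi\alpha, \tag{6}$$

at every point and for every admissible $\xi,\theta$. Here $\mathcal L^{\xi,\theta}$ is the generator of (4).

**Comparison with a binary run.** In the rest of the proof, $C$ may depend on $\Lambda$ and $T$. The coefficients have linear growth, so $\sup_n\mathbb E|X_n|^3\le C$ uniformly in $h$.

Write $z_{n,k}=e^{i\theta_{n,k}}$. The mixed second-order term containing $\zeta_{n,1}\zeta_{n,2}$ has conditional mean zero, even though $z_{n,2}$ may depend on $\zeta_{n,1}$. Taylor's formula therefore gives

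$$\mathbb E_nV_\alpha(X_{n+1})-V_\alpha(X_n)\ge h\,\mathbb E_n\mathcal L^{\xi_n,\theta_n}V_\alpha(X_n)-C_\alpha h^{3/2}(1+|X_n|^3).$$

Sum over $n<\nu$, use (6), and let $h\to0$. This yields $V_\alpha(X^{\rm in})\le\gamma+\ell_\Psi\alpha$.

**Removing the extra control.** Since $V_\alpha$ is an average of translates of $V$, some point within distance $\alpha$ of $X^{\rm in}$ admits a policy of cost at most $\gamma+(\ell_\Psi+1)\alpha$. Truncating its stopping time at $T+2$ does not change the cost, because $\Psi=1$ from then on.

Use the same functionals $\xi,\theta,\tau$ in the original equation (4), starting at $X^{\rm in}$. The coefficients are uniformly Lipschitz in $X$. By Doob's inequality and Gronwall's lemma, the supremum on $[0,T+2]$ of the distance between the two solutions has $L^2$ norm at most $C\alpha$, with $C$ independent of $\alpha$. The new cost is at most $\gamma+C(1+\ell_\Psi)\alpha$, which is less than $2\gamma$ for small $\alpha$. ∎
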